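# CONVERGENCE AND DIVERGENCE OF $L^2$ REGULARIZATION FOR THE PLANAR INVERSE CONDUCTIVITY PROBLEM

Claude

*Autonomous unpublished manuscript*

ABSTRACT: The standard convergence theory of nonlinear Tikhonov regularization requires a weakly closed operator. We treat a basic problem which lacks this property. A conductivity with $a\le\sigma\le b$ is sought from the full Dirichlet-to-Neumann map of a smooth, simply connected plane domain, and the penalty is the squared $L^2$ distance to a constant $\sigma_0\ge0$. Let the true conductivity $\sigma^\dagger$ be measurable and bounded away from $a$ and $b$. We show that the penalty method and its constrained counterpart, with the usual parameter choices, converge if and only if the linear equation $\bar\partial\tau=\partial[(\sigma^\dagger-\sigma_0)^2]$ has a solution with $|\tau|\le2\sigma^\dagger(\sigma^\dagger+a-\sigma_0)$. If $\sigma^\dagger$ is smooth and the inequality holds strictly with a Lipschitz $\tau$, suitable parameters give the error $O(|\log\delta|^{-1/2})$ at noise level $\delta$. In a background $\sigma_0$, a circular inclusion is recovered exactly in an explicit range of contrasts, while a polygonal inclusion is never recovered.

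Key words: *ill-posed, regularization, convergence, inverse conductivity problem, homogenization*

## 1 Introduction

Consider the inverse conductivity problem

$$\Lambda_\sigma=y^\dagger \tag{1.1}$$

in a bounded, simply connected domain $\Omega\subset\mathbf R^2=\mathbf C$ with smooth boundary. For a symmetric, uniformly elliptic coefficient $A$, the map $\Lambda_A:H^{1/2}(\partial\Omega)\to H^{-1/2}(\partial\Omega)$ is defined by $\langle\Lambda_Au,w\rangle=\int_\Omega A\nabla u\cdot\nabla w$ whenever $\operatorname{div}A\nabla u=0$. Such maps are given the operator norm. The unknown lies in

$$\mathcal D:=\{\sigma\in L^2(\Omega):a\le\sigma\le b\}\qquad(0<a<b),$$

and we assume $y^\dagger=\Lambda_{\sigma^\dagger}$ with

$$a<\operatorname{ess\,inf}\sigma^\dagger\le\operatorname{ess\,sup}\sigma^\dagger<b. \tag{1.2}$$

By the theorem of Astala and Päivärinta [4], $\sigma^\dagger$ is the only solution of (1.1) in $\mathcal D$.

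Suppose we have data $y_n$ with $\|y_n-y^\dagger\|\le\delta_n\to0$. The simplest penalty is

$$\mathcal J(\sigma):=\int_\Omega j(\sigma),\qquad j(v):=(v-\sigma_0)^2,$$

with a constant $\sigma_0\ge0$. Since minima need not be attained, we follow Seidman and Vogel [19] in allowing a tolerance $\gamma_n>0$. We obtain $\sigma_n$ either by *Tikhonov regularization*,

$$\|\Lambda_\sigma-y_n\|^2+\alpha_n\mathcal J(\sigma)\le\inf+\gamma_n\qquad(\sigma\in\mathcal D), \tag{1.3}$$

or by constrained minimization,

$$\|\Lambda_\sigma-y_n\|^2\le\inf+\gamma_n\qquad(\sigma\in\mathcal D,\ \mathcal J(\sigma)\le\beta_n). \tag{1.4}$$

The parameters satisfy the usual conditions:

$$\begin{array}{rl}(i)&\text{for (1.3): }\ 0<\alpha_n\to0,\quad(\delta_n^2+\gamma_n)/\alpha_n\to0;\\ (ii)&\text{for (1.4): }\ \mathcal J(\sigma^\dagger)\le\beta_n\to\mathcal J(\sigma^\dagger),\quad\gamma_n\to0.\end{array} \tag{1.5}$$

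We say that a method *converges* if every such sequence tends to $\sigma^\dagger$ in $L^2(\Omega)$.

The convergence theorems of [19] and [6] require that a weak limit of approximate solutions be a solution. For (1.1) this is false, because fine mixtures imitate anisotropic media and different anisotropic media share the same data; see [12], [7], [17]. The established remedy is a stronger penalty, such as an $H^1$ norm or the total variation [11], [18], which restores compactness. Stability estimates such as [5], [8] likewise confine both conductivities to a compact class. These results do not say whether (1.3) itself converges.

The object of this paper is to answer that question. Set

$$g:=(\sigma^\dagger-\sigma_0)^2,\qquad\kappa:=2\sigma^\dagger(\sigma^\dagger+a-\sigma_0),$$

and let $\partial,\bar\partial$ be the complex derivatives. Under (1.2), Theorems 1 and 2 show that each method converges if and only if:

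$$\text{there is }\tau\in L^\infty(\Omega;\mathbf C)\text{ with }\ \bar\partial\tau=\partial g\ \text{ and }\ |\tau|\le\kappa\ \text{ a.e.} \tag{1.6}$$

The equation is meant in the sense of distributions. It says that $\tau$ differs from the Beurling transform $\mathcal Sg=\partial\bar\partial^{-1}g$ by a holomorphic function. Thus a linear equation with a pointwise bound decides the behavior of a global nonconvex minimization. For smooth $\sigma^\dagger$ and a strict form of (1.6), Theorem 3 adds a logarithmic error bound, although the competing conductivities are merely measurable.

Several ingredients are borrowed. Relaxation by homogenization was brought to this problem by Kohn and Vogelius [12], and changes of variable are imitated by isotropic layers in [9]. The combination of homogenization with anisotropic uniqueness [3] occurs in [7]. The bounds of Lemma 1 are classical [14]. The special solutions of Section 4 come from [4] and are used for stability in [5]. Solutions of this kind yield variational inequalities for a scattering problem in [10]. The new steps are the exact cost (2.5), the inequality of Lemma 4, which makes a first-order condition globally sufficient, and the estimates of Section 4, in which only one of the two conductivities has any regularity.

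## 2 The Cost of Anisotropy

We begin with known facts on $H$-convergence of symmetric coefficients with $aI\le A_n\le bI$. For (i)–(iii) see [2, Ch. 1]. Item (iv) is contained in [7, Theorem 1.1], and (v) is [3, Theorem 1].

(2.1)

- (i) Every sequence has an $H$-convergent subsequence. $H$-convergence is local and is implied by convergence a.e.
- (ii) Let $A_n$ $H$-converge to $A$, let $u\in H^1(\Omega)$, and let $u_n\in u+H_0^1$ solve $\operatorname{div}A_n\nabla u_n=\operatorname{div}A\nabla u$. Then $\nabla u_n\rightharpoonup\nabla u$ and $A_n\nabla u_n\rightharpoonup A\nabla u$ in $L^2$, and $A_n\nabla u_n\cdot\nabla u_n\to A\nabla u\cdot\nabla u$ in distributions. In particular $\Lambda_{A_n}\to\Lambda_A$ weakly.
- (iii) Increasingly fine periodic layers $H$-converge to the tensor given by the arithmetic mean along the layers and the harmonic mean across them.
- (iv) If $A_n$ $H$-converges to $A$ and $A_n=A$ outside a fixed compact subset of $\Omega$, then $\|\Lambda_{A_n}-\Lambda_A\|\to0$.
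- (v) $\Lambda_A=y^\dagger$ if and only if $A\circ\Phi=\sigma^\dagger D\Phi\,D\Phi^T/\det D\Phi$ for a quasiconformal homeomorphism $\Phi$ of $\Omega$ which is the identity on $\partial\Omega$.

In (v), put $p=|\partial\Phi|$, $q=|\bar\partial\Phi|$ and $s=\sigma^\dagger(x)$. Then $\det D\Phi=p^2-q^2>0$ a.e., and $A(\Phi(x))$ has the eigenvalues

$$sK,\quad s/K,\qquad\text{where }K:=(p+q)/(p-q). \tag{2.2}$$

Quasiconformal maps and their inverses preserve null sets, and the change of variables formula holds for them.

Suppose now that $\sigma_n\in\mathcal D$ $H$-converges to $A$, with eigenvalues $\lambda_1\ge\lambda_2$, and generates the Young measure $\nu_x$. Write $\langle f\rangle=\int f(v)\,d\nu_x(v)$, which is the weak limit of $f(\sigma_n)$.

**Lemma 1:** *Almost everywhere,*

$$\langle v\rangle\ge\lambda_1,\qquad\Big\langle\frac1v\Big\rangle\ge\frac1{\lambda_2},\qquad\Big\langle\frac1{v+a}\Big\rangle\ge\frac{\lambda_1+\lambda_2-2a}{2(\lambda_1\lambda_2-a^2)}, \tag{2.3}$$

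*the last inequality being asserted where $\lambda_2>a$.*

PROOF: For a constant matrix $B$, apply (2.1)(ii) to the components of $Bx$. We obtain gradient matrices $G_n\rightharpoonup B$ with $\sigma_nG_n\rightharpoonup BA$. In distributions, $\sigma_n|G_n|^2\to\operatorname{tr}BAB^T$ and $\det G_n\to\det B$.

Passing to the limit in $\sigma_n|G_n-B|^2\ge0$ and $|\sigma_nG_n-BA|^2/\sigma_n\ge0$ gives

$$\langle v\rangle|B|^2\ge\operatorname{tr}BAB^T,\qquad\langle1/v\rangle|BA|^2\ge\operatorname{tr}BAB^T.$$

By using a countable dense set of matrices, we see that these hold a.e. for all $B$ at once. The first two bounds follow.

For $v\ge a$ and any $2\times2$ matrix $G$,

$$v|G|^2+2a\det G\ \ge\ \tfrac12(v+a)(\operatorname{tr}G)^2\ \ge\ 2\operatorname{tr}G-\frac2{v+a}. \tag{2.4}$$

Indeed, if $Gz=z_1z+z_2\bar z$, the left side is $2(v+a)|z_1|^2+2(v-a)|z_2|^2$, and $\operatorname{tr}G=2\operatorname{Re}z_1$. Pass to the limit in (2.4) and take $B=\operatorname{diag}(b_1,b_2)$ in an eigenbasis of $A$. This gives

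$$2\langle1/(v+a)\rangle\ge2(b_1+b_2)-\lambda_1b_1^2-\lambda_2b_2^2-2ab_1b_2.$$

Maximizing over $b_1,b_2$ gives the third bound. □

We next construct the cheapest mixture with the eigenvalues (2.2). For $s>a$ and $1\le K<s/a$, set

$$t:=\frac{s(sK-a)}{s-aK}\ge sK,\qquad\theta:=\frac{t-sK}{t-a}\in[0,1),$$

and layer the materials $a$ and $t$ in the proportions $\theta$ and $1-\theta$. On the set $\{a,t\}$ we have

$$\frac1v=\frac{a+t-v}{at},\qquad\frac1{v+a}=\frac{2a+t-v}{2a(a+t)},\qquad v^2=(a+t)v-at.$$

The arithmetic mean is $\lambda_1=sK$, so the harmonic mean is $\lambda_2=at/(a+t-\lambda_1)=s/K$. Also

$$\lambda_1+\lambda_2-2a=\frac{(\lambda_1-a)(2a+t-\lambda_1)}{a+t-\lambda_1},\qquad\lambda_1\lambda_2-a^2=\frac{a(\lambda_1-a)(a+t)}{a+t-\lambda_1}.$$

Hence this laminate gives equality in all three parts of (2.3). Its mean penalty is $(a-2\sigma_0)sK+t(sK-a)+\sigma_0^2$. On writing $sK-a=(s-aK)+(s+a)(K-1)$, this becomes

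$$W(s,K):=j(s)+2s(s+a-\sigma_0)(K-1)+\frac{s(s+a)^2}{s-aK}(K-1)^2. \tag{2.5}$$

Assume also $s\ge\sigma_0-a$, so that $r:=2(t+a-\sigma_0)\ge0$. Partial fractions give

$$j(v)=c_0+c_1v+\frac{c_2}v+\frac{c_3}{v+a}+P(v), \tag{2.6}$$

where $c_0$ does not depend on $v$ and

$$c_1=(r-a)_+,\quad c_2=t^2\min(r,a),\quad c_3=2(t+a)^2(a-r)_+,$$

$$P(v)=\frac{(v-t)^2(v-a)(v+\min(r,a))}{v(v+a)}.$$

The coefficients $c_1,c_2,c_3$ are nonnegative. On $[a,\infty)$ the function $P$ is nonnegative and vanishes exactly at $a$ and $t$. We average (2.6) for $\nu_x$ and for the laminate, and compare by (2.3). The result is $\langle j\rangle\ge W(s,K)+\langle P\rangle$.

The restriction $K<s/a$ is automatic here. If $\lambda_2=a$, then (2.3) forces $\nu_x$ to be the point mass at $a$, and then $s=a$. Finally, suppose $K=1$ and $\langle P\rangle=0$. Then $\nu_x$ is carried by $\{a,s\}$, and $\langle v\rangle\ge s$ leaves no mass at $a$. This establishes:

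**Lemma 2:** *At almost every point where $A$ has eigenvalues $sK\ge s/K$ with $s>a$ and $s\ge\sigma_0-a$, one has $K<s/a$ and $\langle j\rangle\ge W(s,K)$. If $K=1$ and equality holds, $\nu_x$ is the point mass at $s$.* □

For small deformations the cost $W$ can be realized within $\mathcal D$.

**Lemma 3:** *Assume (1.2). Let $\xi\in C_c^\infty(\Omega;\mathbf C)$ and $\Phi=\mathrm{id}+h\xi$ with $h>0$ small enough. There are $\hat\sigma_m\in\mathcal D$ with $\|\Lambda_{\hat\sigma_m}-y^\dagger\|\to0$ and*

$$\mathcal J(\hat\sigma_m)\to\int_\Omega W(\sigma^\dagger,K)\det D\Phi,\qquad\int_\Omega\hat\sigma_m\to\int_\Omega\sigma^\dagger K\det D\Phi.$$

PROOF: For small $h$, the map $\Phi$ is a diffeomorphism and $K=1+O(h)$. By (1.2), $t=\sigma^\dagger+O(h)\le b$. Let $Q\subset\Omega$ be a finite union of closed dyadic squares containing $\operatorname{supp}\xi$. The tensor $A$ of (2.1)(v) equals $\sigma^\dagger I$ outside $Q$. On $Q$ it is the tensor of the laminate above, with measurable parameters $(t,\theta,\text{direction})$ in $[a,b]\times[0,1]\times S^1$.

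Approximate these parameters a.e. by functions which are constant on small squares. By (2.1)(i) and (iv), the corresponding boundary maps tend to $\Lambda_A=y^\dagger$ in norm. The integrals of the mean penalty and the mean conductivity converge by dominated convergence. For each such approximation, fill the squares with fine layers and keep $\sigma^\dagger$ outside $Q$. Now (2.1)(i), (iii), (iv) and a diagonal choice give the result. □

The second limit equals

$$\int\sigma^\dagger+2h\int\sigma^\dagger(\operatorname{Re}\partial\xi+|\bar\partial\xi|)+O(h^2).$$

For $\xi\ne0$ and small $h$, this exceeds $\int\sigma^\dagger$ for one of the choices $\pm\xi$. No weak limit point of $\hat\sigma_m$ then solves (1.1). So the closedness hypothesis of [19] fails at *every* $\sigma^\dagger$ satisfying (1.2).

## 3 Convergence and Divergence of Regularized Solutions

We must compare $\mathcal J(\sigma^\dagger)$ with $\int W(\sigma^\dagger,K)\det D\Phi$ for arbitrary $\Phi$, not only small deformations. Adding a constant to $W$ changes this integral by an amount independent of $\Phi$. The next lemma shows that the single constant $2a\sigma_0$ gives a supporting inequality at the identity for all relevant values of $s$.

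**Lemma 4:** *Let $s>a$, $0\le\sigma_0\le s+a$, $p>q\ge0$, and $K=(p+q)/(p-q)<s/a$. With $\omega:=j(s)+2a\sigma_0$ and $\kappa=2s(s+a-\sigma_0)$,*

$$[W(s,K)+2a\sigma_0](p^2-q^2)\ \ge\ \omega+2\omega(p-1)+2\kappa q+7a^2q^2. \tag{3.1}$$

PROOF: Note that $\omega>0$. Put $\Gamma:=4Ks(s+a)^2/(s-aK)$. By (2.5), the left side is

$$\omega(p^2-q^2)+2\kappa q(p+q)+\Gamma q^2=\frac{(\omega p+\kappa q)^2}\omega+\Big[\Gamma-\frac{(\omega-\kappa)^2}\omega\Big]q^2.$$

The first term on the right is at least $2(\omega p+\kappa q)-\omega$. Since $\omega-\kappa=(\sigma_0-s)(\sigma_0+s+2a)$ and $\omega\ge(\sigma_0-s)^2$, we have $(\omega-\kappa)^2/\omega\le(2s+3a)^2$. Finally,

$$\Gamma\ge\frac{4s(s+a)^2}{s-a}=(2s+3a)^2+\frac{7a^2s+9a^3}{s-a}\ge(2s+3a)^2+7a^2.\qquad\square$$

By density, the equation in (1.6) is equivalent to

$$\int_\Omega g\,\partial\xi=\int_\Omega\tau\,\bar\partial\xi\qquad(\xi\in H_0^1(\Omega;\mathbf C)). \tag{3.2}$$

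**Theorem 1:** *Assume (1.2) and (1.6). If $\sigma_n\in\mathcal D$ satisfy*

$$\Lambda_{\sigma_n}\to y^\dagger\ \text{weakly},\qquad\limsup\mathcal J(\sigma_n)\le\mathcal J(\sigma^\dagger), \tag{3.3}$$

*then $\sigma_n\to\sigma^\dagger$ strongly in $L^2(\Omega)$. In particular, this holds for every sequence given by (1.3) or (1.4) with parameters as in (1.5).*

PROOF: For (1.4), comparison with $\sigma^\dagger$ gives $\|\Lambda_{\sigma_n}-y_n\|^2\le\delta_n^2+\gamma_n$. For (1.3) it gives

$$\|\Lambda_{\sigma_n}-y_n\|^2+\alpha_n\mathcal J(\sigma_n)\le\delta_n^2+\alpha_n\mathcal J(\sigma^\dagger)+\gamma_n. \tag{3.4}$$

In both cases (1.5) yields (3.3).

Assume (3.3). Any subsequence has a further subsequence which $H$-converges to some $A$ and generates a Young measure. Then $\Lambda_A=y^\dagger$, so (2.1)(v) provides $\Phi=\mathrm{id}+\xi$ with $\xi\in H_0^1$. Condition (1.6) implies $\kappa\ge0$, that is, $\sigma^\dagger\ge\sigma_0-a$. Hence Lemmas 2 and 4 apply.

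We have $\int\det D\Phi=|\Omega|$, $\ p-1\ge\operatorname{Re}\partial\xi$, and $\kappa q\ge-\operatorname{Re}(\tau\bar\partial\xi)$. Therefore

$$\begin{aligned}\lim\mathcal J(\sigma_n)&=\int(\langle j\rangle\circ\Phi)\det D\Phi\ \ge\ \int W(\sigma^\dagger,K)\det D\Phi\\&\ge\int g+2\operatorname{Re}\int\big[(g+2a\sigma_0)\partial\xi-\tau\bar\partial\xi\big]+7a^2\int|\bar\partial\xi|^2\\&=\mathcal J(\sigma^\dagger)+7a^2\int|\bar\partial\xi|^2,\end{aligned}$$

where the last step uses (3.2). By (3.3), $\bar\partial\xi=0$. Thus $\xi=0$ and $A=\sigma^\dagger I$, and equality holds a.e. in Lemma 2. The Young measure is then the point mass at $\sigma^\dagger(x)$, which means strong convergence. As the subsequence was arbitrary, the whole sequence converges. □

For the converse we put (1.6) in dual form.

**Lemma 5:** *If (1.6) fails, there is $\xi\in C_c^\infty(\Omega;\mathbf C)$ with*

$$\mathcal L(\xi):=\int_\Omega\big(g\operatorname{Re}\partial\xi+\kappa|\bar\partial\xi|\big)<0.$$

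PROOF: Suppose $\mathcal L\ge0$. Adding $\mathcal L(\xi)$ and $\mathcal L(-\xi)$ gives $\int\kappa|\bar\partial\xi|\ge0$. Take $\xi=m^{-1}\varphi e^{imx_1}$ with $0\le\varphi\in C_c^\infty$ and let $m\to\infty$. We find $\int\kappa\varphi\ge0$, so $\kappa\ge0$.

Now $|\int g\operatorname{Re}\partial\xi|\le\|\kappa\bar\partial\xi\|_{L^1}$. The Hahn–Banach theorem gives $\tau$ with $|\tau|\le\kappa$ and $\int g\operatorname{Re}\partial\xi=\operatorname{Re}\int\tau\bar\partial\xi$. Applying this also to $i\xi$ gives (3.2), so (1.6) holds. □

**Theorem 2:** *Assume (1.2), and suppose (1.6) fails. There is $\mathcal J_*<\mathcal J(\sigma^\dagger)$ such that every sequence given by (1.3) with $(\delta_n^2+\gamma_n)/\alpha_n\to0$ satisfies*

$$\limsup\mathcal J(\sigma_n)\le\mathcal J_*.$$

*No subsequence converges to $\sigma^\dagger$, even weakly. If also $\alpha_n\to0$, no subsequence converges strongly to any limit. The method (1.4) admits sequences which do not converge to $\sigma^\dagger$, even for exact data.*

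PROOF: Take $\xi$ from Lemma 5 and $\Phi=\mathrm{id}+h\xi$. Uniformly on $\Omega$,

$$K=1+2h|\bar\partial\xi|+O(h^2),\qquad\det D\Phi=1+2h\operatorname{Re}\partial\xi+O(h^2).$$

By (2.5), for a sufficiently small fixed $h>0$,

$$\mathcal J_*:=\int W(\sigma^\dagger,K)\det D\Phi=\mathcal J(\sigma^\dagger)+2h\mathcal L(\xi)+O(h^2)<\mathcal J(\sigma^\dagger).$$

By Lemma 3, the infimum in (1.3) is at most $\delta_n^2+\alpha_n\mathcal J_*$. This proves the bound, and weak lower semicontinuity of $\mathcal J$ excludes $\sigma^\dagger$ as a weak limit point. If $\alpha_n\to0$, a strong limit point would solve (1.1) by (3.4), and so would equal $\sigma^\dagger$.

For (1.4) with $y_n=y^\dagger$, a sufficiently sparse subsequence of $\{\hat\sigma_m\}$ is admissible. □

## 4 A Rate of Convergence

We now strengthen the hypotheses:

(4.1)

- (i) $\sigma^\dagger\in C^\infty(\bar\Omega)$ and (1.2) holds;
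- (ii) (1.6) holds with $\tau$ Lipschitz and $|\tau|<\kappa$ on $\bar\Omega$.

For an arbitrary $\sigma\in\mathcal D$ with $\sigma\ne\sigma^\dagger$, set

$$\varepsilon:=\|\Lambda_\sigma-y^\dagger\|,\qquad\eta:=1/\log(2+1/\varepsilon).$$

The positive constants $c,C$ below do not depend on $\sigma$. Note that $\varepsilon\le C\eta$. Our first aim is a quantitative substitute for (2.1)(v).

Extend $\sigma^\dagger$ to a smooth positive function on $\mathbf C$ which equals $1$ outside a disc, and extend $\sigma$ by $\sigma^\dagger$. Let $\mu=(1-\sigma)/(1+\sigma)$. By [4], for each $k\in\mathbf C$ the equations $\bar\partial f=\pm\mu\overline{\partial f}$ have unique solutions $f_\pm=e^{ikz}(1+O(1/z))$. Put

$$F_\pm:=\tfrac12(f_+\pm f_-),\qquad u:=F_++\overline{F_-},\qquad\tilde u:=F_+-\overline{F_-}.$$

Near infinity $F_\pm$ are holomorphic and $F_-=e^{ikz}(B(k)/z+O(z^{-2}))$. Set $T:=-i\bar B$. We use the following facts from [4, §§4, 5, 7, 8].

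(4.2)

- (i) As functions of $z$, $D\tilde u=\sigma\operatorname{cof}Du$. In particular $\operatorname{div}\sigma\nabla u=0$.
- (ii) $u$ and $\tilde u$ are $C^1$ in $k$ and equal $1$ at $k=0$. They satisfy $\partial_{\bar k}u=T\bar u$ and $\partial_{\bar k}\tilde u=-T\bar{\tilde u}$, and $T(0)=0$.
- (iii) $\operatorname{Re}(u\bar{\tilde u})=\operatorname{Re}(f_+\overline{f_-})>0$.
- (iv) Each of $u(z,k)$, $\tilde u(z,k)$ equals $e^{ikz'}$ for some $z'$ with $|z'-z|\le C/(1+|z|)$.

The constant in (iv) is uniform for the following reason. Each of the two numbers is the value at $z$ of $F_++\lambda F_-$ for some $|\lambda|=1$. This quasiregular function has the form $e^{ik\varphi}$, where $\varphi=z+O(1/z)$ is a homeomorphism which is conformal outside a fixed disc. The Koebe distortion theorem then applies.

A dagger marks the same objects for $\sigma^\dagger$. Since $\sigma^\dagger$ is smooth, we also have

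$$T^\dagger\in L^1\cap L^\infty;\qquad e^{-ikw}u^\dagger(w,k)\ \text{and}\ e^{-ikw}\tilde u^\dagger(w,k)\ \text{are bounded in }k\text{ for each }w. \tag{4.3}$$

See [15] and [20, §3]; the function $4\pi\bar kT^\dagger$ is Nachman's scattering transform, which decays faster than any power of $|k|$.

Green's formula on a large circle, evaluated by residues, gives the bilinear identity

$$\big\langle(\Lambda_\sigma-y^\dagger)u(\cdot,k),\overline{u^\dagger(\cdot,-k)}\big\rangle=-4\pi i\big(\overline{kB(k)}-kB^\dagger(-k)\big).$$

The right side vanishes for $\sigma=\sigma^\dagger$, so in general it equals $4\pi\bar k(T-T^\dagger)$. By (4.2)(iv) and Caccioppoli's inequality, $\|u-1\|_{H^1(\Omega)}\le C|k|e^{C|k|}$. The boundary maps annihilate constants, and hence

$$|T(k)-T^\dagger(k)|\le C|k|e^{C|k|}\varepsilon. \tag{4.4}$$

Let $U$ and $V$ be the limits of $(u-1)/(ik)$ and $(\tilde u-1)/(ik)$ as $k\to0$. These quotients are bounded in $H^1_{\rm loc}$, so

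$$DV=\sigma\operatorname{cof}DU,\qquad|U-z|+|V-z|\le C/(1+|z|).$$

The map $U^\dagger$ is a diffeomorphism of $\mathbf C$; compare [1]. Indeed, for $|\lambda|=1$ the function $\operatorname{Re}\lambda U^\dagger+i\operatorname{Im}\lambda V^\dagger=\lambda z+O(1/z)$ is quasiregular, hence injective. A critical point of its real part would be a branch point, by the Hartman–Wintner description of critical points of solutions. So $\det DU^\dagger\ne0$, and a proper local diffeomorphism of $\mathbf C$ is global. The maps $U^\dagger$, $(U^\dagger)^{-1}$ and $V^\dagger$ have bounded first and second derivatives. Put $\Theta:=V^\dagger\circ(U^\dagger)^{-1}$.

**Lemma 6:** *Assume (4.1)(i). Then $|V-\Theta(U)|\le C\eta$ on $\Omega$.*

PROOF: Since $U$ and $V$ are bounded on $\Omega$, we may take $\varepsilon$ small. Choose $R=c\log(1/\varepsilon)\ge1$ so that (4.4) gives $|T-T^\dagger|\le C|k|\sqrt\varepsilon$ on $D_R:=\{|k|<R\}$. Fix $z\in\Omega$. In this proof $\bar\partial$ and its inverse, the Cauchy transform $\mathcal C$, act in $k$.

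Let $\ell:=\log u(z,\cdot)$ with $\ell(0)=0$. Then $\bar\partial\ell=Te^{\bar\ell-\ell}$, so $S:=\mathcal C(1_{D_R}\bar\partial\ell)$ satisfies $|S|\le C$. On $D_R$ the function $\ell-S$ is holomorphic, and its real part is $O(R)$ by (4.2)(iv). The Borel–Carathéodory inequality gives

$$\ell-S=-S(0)+ikw+H(k),\qquad|H(k)|\le C|k|^2/R\quad(|k|\le R/2),$$

for some $w\in\mathbf C$.

The function $\hat u:=\exp(ikw+S-S(0))$ is defined for all $k$ and equals $ue^{-H}$ on $D_R$. It solves $\bar\partial\hat u=\hat T\bar{\hat u}$ with $\hat T:=1_{D_R}Te^{\bar H-H}$, and

$$|\hat T-T^\dagger|\le C|k|\sqrt\varepsilon\,1_{D_R}+C|T^\dagger|\min(1,|k|^2/R).$$

Consider

$$\chi(k):=k^{-1}e^{-ikw}\big(\hat u(k)-u^\dagger(w,k)\big).$$

It is continuous, with $\chi(0)=i(U(z)-U^\dagger(w))$, and it vanishes at infinity by (4.3). Moreover $\bar\partial\chi=f_1\chi+f_2$, where $|f_1|\le|T^\dagger|$ and $|f_2|\le C|\hat T-T^\dagger|/|k|$. Both $f_1$ and $f_2$ lie in $L^1\cap L^\infty$. Liouville's theorem gives $\chi=e^{\mathcal Cf_1}\mathcal C(e^{-\mathcal Cf_1}f_2)$. At $k=0$ this yields

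$$|U(z)-U^\dagger(w)|\le C\int_{\mathbf C}\frac{|\hat T-T^\dagger|}{|k|^2}\le C\Big(R\sqrt\varepsilon+\frac1R\Big)\le\frac CR.$$

The same argument for $\tilde u$ produces $\tilde\ell,\tilde S,\tilde w$ with $|V(z)-V^\dagger(\tilde w)|\le C/R$. By (4.2)(iii), $|\operatorname{Im}(\ell-\tilde\ell)|<\pi/2$. Thus the holomorphic function $(\ell-S)-(\tilde\ell-\tilde S)$ has imaginary part bounded by $C$ on $D_R$. Its derivative at $0$, which is $i(w-\tilde w)$, is therefore $O(1/R)$. Since $V^\dagger$ and $\Theta$ are Lipschitz, the lemma follows. □

Let $U_0$ solve $\operatorname{div}\sigma\nabla U_0=0$ in $\Omega$ with $U_0=U^\dagger$ on $\partial\Omega$, and define

$$\Psi:=(U^\dagger)^{-1}\circ U_0=:\mathrm{id}+\xi.$$

The energy estimate and Meyers' estimate [13] give, for a fixed exponent $p>2$,

$$\|\xi\|_{H_0^1}\le C\|\sigma-\sigma^\dagger\|_{L^2},\qquad\|\xi\|_{W^{1,p}}\le C. \tag{4.5}$$

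**Lemma 7:** *Assume (4.1)(i), and put $M:=(\operatorname{cof}DU^\dagger)^{-1}$. Then*

$$Z:=\sigma\operatorname{cof}D\Psi-\sigma^\dagger(\Psi)D\Psi=M(\Psi)\,D(N_0+N_1),$$

*where $N_0\in H_0^1$, $\|N_0\|_{L^q}\le C_q\eta$ for every $q<\infty$, and $\|N_1\|_{H^1}\le C\eta$.*

PROOF: Extend $U_0$ by $U^\dagger$ outside $\Omega$. For test functions $\varphi$,

$$\int_{\mathbf C}\sigma\nabla(U-U_0)\cdot\nabla\varphi=-\langle(\Lambda_\sigma-y^\dagger)U^\dagger,\varphi\rangle.$$

Near infinity $U-U_0$ is harmonic and $O(1/|z|)$, so it has mean zero on large circles. Testing with its conjugate gives $\|\nabla(U-U_0)\|_{L^2(\mathbf C)}\le C\varepsilon$, and then $\|U-U_0\|_{H^1(\Omega)}\le C\varepsilon$. Outside $\Omega$ we have $D(V-V^\dagger)=\sigma^\dagger\operatorname{cof}D(U-U_0)$, so likewise $\|V-V^\dagger\|_{H^{1/2}(\partial\Omega)}\le C\varepsilon$.

Choose $V_0$ on $\Omega$ with $DV_0=\sigma\operatorname{cof}DU_0$ and with the same mean as $V$. Then $\|V-V_0\|_{H^1(\Omega)}\le C\varepsilon$. Set $N:=V_0-V^\dagger\circ\Psi=V_0-\Theta(U_0)$. The chain rule gives $Z=M(\Psi)DN$. Lemma 6 and the Sobolev inequality give $\|N\|_{L^q}\le C_q\eta$.

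The trace of $N$ is that of $V_0-V^\dagger$, which is $O(\varepsilon)$ in $H^{1/2}$. Let $N_1$ be its harmonic extension, and put $N_0:=N-N_1$. □

We can now repeat the bounds of Section 2 with controlled errors.

**Theorem 3:** *Assume (4.1). There are $c,C>0$ such that for every $\sigma\in\mathcal D\setminus\{\sigma^\dagger\}$,*

$$c\|\sigma-\sigma^\dagger\|_{L^2}^2\le\mathcal J(\sigma)-\mathcal J(\sigma^\dagger)+\frac C{\log(2+\|\Lambda_\sigma-y^\dagger\|^{-1})}. \tag{4.6}$$

*Let $\gamma_n\le\delta_n^2$. Take $\alpha_n=\delta_n$ in (1.3), or $0\le\beta_n-\mathcal J(\sigma^\dagger)\le\delta_n$ in (1.4). Then*

$$\|\sigma_n-\sigma^\dagger\|_{L^2}=O(|\log\delta_n|^{-1/2}).$$

PROOF: Write $s=\sigma^\dagger(x)$, $d=\sigma^\dagger(\Psi)-s$, $\Xi=D\xi$, $G=I+\Xi$, and set

$$E:=\int_\Omega|\sigma G-sI|^2.$$

We have $\Xi=(s/\sigma-1)I+Y$ with $Y=(\sigma G-sI)/\sigma$. Since $\xi\in H_0^1$,

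$$0=\int\det\Xi=\int\big[(s/\sigma-1)^2+(s/\sigma-1)\operatorname{tr}Y+\det Y\big].$$

Together with (4.5), this gives

$$\|\sigma-\sigma^\dagger\|_{L^2}^2+\|\xi\|_{H^1}^2\le CE,\qquad E\le C\|\sigma-\sigma^\dagger\|_{L^2}^2. \tag{4.7}$$

*Negligible terms.* Put

$$\rho:=\eta+\|\xi\|_{L^2}\sqrt E+\|\xi\|_\infty E.$$

Write $X\simeq X'$ if $|\int\varphi(X-X')|\le C\rho\|\varphi\|_{W^{1,\infty}}$ for all Lipschitz $\varphi$ on $\bar\Omega$. Integration by parts gives $\det\Xi\simeq0$. Since $|d|\le C|\xi|$ and $|d-\nabla\sigma^\dagger\cdot\xi|\le C|\xi|^2$, we also have

$$d\,\Xi\simeq0,\qquad d\det\Xi\simeq0,\qquad d\simeq\nabla\sigma^\dagger\cdot\xi.$$

By Lemma 7, the entries of $\operatorname{cof}Z$ and of $(\operatorname{cof}Z)\Xi^T$ are sums of terms $m(\Psi)\det(\nabla f,\nabla f')$. Here $m$ is bounded and Lipschitz, $f$ is a component of $N_0$ or $N_1$, and $f'$ is a component of $x$ or $\xi$. The terms with $N_1$ are $O(\eta)$ in $L^1$. For those with $N_0$,

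$$\int\varphi\,m(\Psi)\det(\nabla f,\nabla f')=-\int f\det\big(\nabla[\varphi\,m(\Psi)],\nabla f'\big).$$

This is $O(\eta\|\varphi\|_{W^{1,\infty}})$ by (4.5) and Hölder's inequality. Thus both matrices are $\simeq0$.

*The three bounds.* For a unit vector $\zeta$, let $\zeta^\perp=i\zeta$ and

$$\Xi_\parallel=\zeta\cdot\Xi\zeta,\qquad\Xi_\perp=\zeta^\perp\cdot\Xi\zeta^\perp,\qquad\Delta_\zeta:=\Xi_\perp-\Xi_\parallel=-2\operatorname{Re}(\bar\zeta^2\bar\partial\xi).$$

We have $\operatorname{cof}Z=\sigma G-(s+d)(I+\operatorname{cof}\Xi)$ and $(\operatorname{cof}\Xi)\Xi^T=(\det\Xi)I$. Hence

$$\sigma G^T\zeta\cdot\zeta\simeq s+d+s\,\Xi_\perp,\qquad\sigma G^T\zeta\cdot\Xi^T\zeta\simeq s\,\Xi_\parallel.$$

Their sum is $\sigma|G^T\zeta|^2\simeq s+d+s\operatorname{tr}\Xi$. Also $\det G\simeq1+\operatorname{tr}\Xi$. Expanding the squares now gives

$$\begin{aligned}\sigma-s&\simeq d+s\Delta_\zeta+\sigma|\Xi^T\zeta|^2,\\ \frac{s^2}\sigma-s&\simeq-d+s\Delta_\zeta+\frac{|(\sigma G-sI)^T\zeta^\perp|^2}\sigma,\\ \frac{(s+a)^2}{\sigma+a}-(s+a)&\simeq-d+X,\end{aligned} \tag{4.8}$$

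where

$$X:=\tfrac12\sigma|G|^2+a\det G-(s+a)\operatorname{tr}G+\frac{(s+a)^2}{\sigma+a}.$$

By (2.4), applied to $G/(s+a)$, we have $X\ge0$.

Use (2.6) with $t=s$. Its coefficients are Lipschitz in $x$, and $c_2\ge c>0$ by (4.1)(ii). They satisfy

$$c_1-\frac{c_2}{s^2}-\frac{c_3}{(s+a)^2}=j'(s),\qquad s\Big(c_1+\frac{c_2}{s^2}\Big)=\kappa.$$

Multiply the lines of (4.8) by $c_1$, $c_2/s^2$ and $c_3/(s+a)^2$, and add them to $P(\sigma)\ge0$. We obtain

$$j(\sigma)-g\simeq\nabla g\cdot\xi+\kappa\Delta_\zeta+X_\zeta,\qquad X_\zeta\ge c\,|(\sigma G-sI)^T\zeta^\perp|^2, \tag{4.9}$$

uniformly in $\zeta$.

We test (4.9) with the Poisson kernel

$$\varphi_\zeta(x):=\frac{1-|\tau/\kappa|^2}{|\bar\zeta^2+\tau/\kappa|^2}$$

and average over the unit circle. By (4.1)(ii), this kernel is uniformly Lipschitz and bounded below by a positive constant. Its average is $1$, and the average of $\bar\zeta^2\varphi_\zeta$ is $-\tau/\kappa$. So the term $\kappa\Delta_\zeta$ contributes $2\operatorname{Re}\int\tau\bar\partial\xi$. By (3.2), this cancels $\int\nabla g\cdot\xi=-2\operatorname{Re}\int g\,\partial\xi$. There remains

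$$\mathcal J(\sigma)-\mathcal J(\sigma^\dagger)\ge cE-C\rho. \tag{4.10}$$

*Absorption of $\rho$.* The coefficient of $\bar z$ in the linear map $Z$ is $-(\sigma+\sigma^\dagger(\Psi))\bar\partial\xi$. By (4.7),

$$\|(\sigma-\sigma^\dagger(\Psi))\bar\partial\xi\|_{L^1}\le CE.$$

We solve for $2\sigma^\dagger(\Psi)\bar\partial\xi$, divide by $2\sigma^\dagger(\Psi)$, and use Lemma 7 with the product rule. This gives $\bar\partial\xi=\operatorname{div}f_1+f_2$ on $\mathbf C$, with $f_1,f_2$ supported in $\bar\Omega$ and

$$\|f_1\|_{L^2}\le C\eta,\qquad\|f_2\|_{L^1}\le C(\eta+E).$$

Applying the Cauchy transform, we get $\|\xi\|_{L^{3/2}}\le C(\eta+E)$. Hence

$$\|\xi\|_{L^2}^2\le\|\xi\|_{L^{3/2}}\|\xi\|_{L^3}\le C(\eta+E)\sqrt E.$$

Since $E$ is bounded, it follows that

$$\rho\le C\eta+C(E^{1/4}+\|\xi\|_\infty)E.$$

By (4.5), (4.7) and the compact embedding $W^{1,p}\subset C(\bar\Omega)$, the norm $\|\xi\|_\infty$ tends to $0$ with $E$, uniformly in $\sigma$. So there is $E_0>0$ for which (4.10) implies (4.6) whenever $E\le E_0$.

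By Theorem 1 and (4.7), there is $\varepsilon_0>0$ such that $E\le E_0$ whenever both $\varepsilon\le\varepsilon_0$ and $\mathcal J(\sigma)-\mathcal J(\sigma^\dagger)\le\varepsilon_0$. In the remaining cases (4.6) follows from the boundedness of $\mathcal D$, after enlarging $C$ and reducing $c$.

Finally, with the stated parameters, the comparisons at the start of the proof of Theorem 1 give

$$\mathcal J(\sigma_n)-\mathcal J(\sigma^\dagger)\le2\delta_n,\qquad\|\Lambda_{\sigma_n}-y^\dagger\|\le C\sqrt{\delta_n}.$$

Inserting these in (4.6) gives the rate. □

## 5 Some Exemplary Conductivities

In this section we assume (1.2) and $a<\sigma_0<b$.

**Smooth perturbations.** Let $\sigma^\dagger=\sigma_0+hf$ with $f\in C_c^\infty(\mathbf C)$. Then $\tau=h^2\mathcal S(f^2)$ is smooth and $O(h^2)$, while $\kappa=2a\sigma_0+O(h)$. For small $|h|$, (4.1) holds and Theorem 3 applies. Thus one has strong convergence with a rate, although the operator is not weakly closed at $\sigma^\dagger$.

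**A circular inclusion.** Let $\sigma^\dagger=s$ on a disc $|z-z_0|<r$ with closure in $\Omega$, and let $\sigma^\dagger=\sigma_0$ elsewhere. The Beurling transform of $g$ is $0$ in the disc and $-(s-\sigma_0)^2r^2/(z-z_0)^2$ outside it. Hence (1.6) holds if $s\ge\sigma_0-a$ and $(s-\sigma_0)^2\le2a\sigma_0$.

The first condition is necessary because $\kappa$ must be nonnegative. For the second, note that every solution $\tau$ gives $(z-z_0)^2\tau$ the mean value $-(s-\sigma_0)^2r^2$ on slightly larger concentric circles. Thus the supremum of $|\tau|$ just outside the disc is at least $(s-\sigma_0)^2$, whereas $\kappa=2a\sigma_0$ there. The methods therefore converge if and only if

$$\sigma_0-a\le s\le\sigma_0+\sqrt{2a\sigma_0}.$$

The size and position of the disc are irrelevant. For $\sigma_0=1$, $a=\frac12$, $b=10$, an inclusion of conductivity $2$ is recovered and no inclusion of larger conductivity is. The range shrinks to the single point $\sigma_0$ as $a\to0$. So the lower bound, usually imposed only for ellipticity, determines what can be recovered.

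**A corner.** Suppose that near $0\in\Omega$ the conductivity equals $s_1$ in a sector of opening $\vartheta\in(0,2\pi)\setminus\{\pi\}$ and $s_2$ outside it, with $j(s_1)\ne j(s_2)$. Fix a small $r_0$ and take $\xi=\chi(|z|)/z$. Here $\chi$ rises from $0$ to $1$ on $[r,2r]$, equals $1$ on $[2r,r_0]$, and falls to $0$ on $[r_0,2r_0]$. Then $\int|\bar\partial\xi|=2\pi$, while

$$\Big|\int g\,\partial\xi\Big|=|j(s_1)-j(s_2)|\,|\sin\vartheta|\log(r_0/r)+O(1)\qquad(r\to0).$$

No bounded $\tau$ can satisfy (3.2), so Theorem 2 applies. In particular, a polygonal inclusion of constant conductivity in the background $\sigma_0$ is not recovered at any nonzero contrast, even from exact data.

The inequality $\mathcal L(\xi)<0$ excludes (1.6), and it persists under small $L^2$ changes of $\sigma^\dagger$ within $\mathcal D$. Mollifying the last example therefore gives smooth conductivities, arbitrarily close to $\sigma_0$ in the uniform norm, for which Tikhonov regularization diverges.

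We have not treated a variable $\sigma_0$, or conductivities which reach the bounds $a$ and $b$, and we do not claim that the exponent in Theorem 3 is optimal. The restriction to the plane enters through [3] and [4]. In three dimensions, uniqueness itself is reported to fail for bounded measurable conductivities [16].
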